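# Jointly optimal network and LQG control of identical agents with processing delays and bounded fan-in

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ identical, dynamically decoupled LQG agents whose cost is a sum of local terms and a nonnegative penalty on an aggregate output. The agents communicate in synchronous rounds, and each needs one round of length $\tau$ to process $d$ incoming messages. We optimize the network, the messages, and the controllers together, allowing nonlinear protocols in which agents use their data to decide whom to listen to. For every $N$, $d$, and $\tau$, a preassigned de Bruijn schedule with linear messages and linear control is exactly optimal on every finite horizon, even if the agents share a common noise source. For independent noises, we obtain the optimal infinite-horizon protocol and its cost from Riccati equations of the size of one agent. Each agent stores and transmits $O(\log N)$ vectors of that size. The sign of the aggregate penalty matters: for a three-agent formation cost, data-dependent listening strictly outperforms every preassigned schedule.

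## 1 Introduction

A receiver that spends time decoding each transmission can only handle a limited number of them. In a large swarm, a processing delay therefore comes with a choice of which transmissions to process. Kashyap and Lessard [1,2] found the optimal controller for dynamically decoupled agents when the graph is given and every ancestor is heard after the same delay. Here we fix only the hardware, and ask who should listen to whom, what should be sent, and how it should be used.

We consider $N\ge2$ identical agents,

$$
\begin{aligned}
dx_i&=(Ax_i+B_2u_i)\,dt+B_1\,dw_i+B_c\,dw_c,\\
dy_i&=C_2x_i\,dt+D_{21}\,dw_i+D_c\,dw_c,
\end{aligned}\tag{1}
$$

where the $w_i$ and the common noise $w_c$ are independent standard Brownian motions. The matrix $A$ may be unstable. The cost is

$$
J_T=\mathbb E\int_0^T\Big(\sum_i|C_1x_i+D_{12}u_i|^2+\Big|\sum_i(C_0x_i+D_0u_i)\Big|^2\Big)dt. \tag{2}
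$$

The last term may penalize a fleet's total power consumption or the position of its center of mass. Every permutation-invariant quadratic form is a local form plus a form in the sum. If it is nonnegative for all $N$ with fixed weights, then both parts are nonnegative, as in (2).

Each agent sees its own measurement without delay. Every $\tau$ seconds it broadcasts a message and selects $d$ broadcasts to process, which become available to it $\tau$ seconds later. We call $d$ the *fan-in*. Any number of agents may select the same broadcast.

For example, take four agents with $d=1$. Three of them could listen to the fourth, which spreads one agent's news to everybody in a single round. Alternatively, they could exchange messages in pairs, or each could choose a partner based on what it has just measured. These information structures are not ordered by inclusion, and the last is not even Gaussian. For the cost (2), we show that nothing outperforms alternating between the pairings $\{0,1\},\{2,3\}$ and $\{0,2\},\{1,3\}$. We construct such a schedule for every $N$ and $d$, together with its optimal messages and controllers.

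**Summary of relevant literature.** Explicit controllers for decoupled agents on a given graph were found in [3] without delays and in [1,2] with delays. These works allow heterogeneous agents, and they split the cost over independent noise sources. For identical agents coupled through an aggregate, decompositions into a local and an aggregate problem appear in [4,5], again for prescribed information patterns.

Controller architectures are often designed by regularization [6,7]. Ballotta, Jovanović, and Schenato [8] let latency grow with neighborhood size, optimize static consensus gains for each size, and find that sparse architectures can be best. You and Zhang [9] optimize sharing and control jointly. They obtain Riccati equations for each fixed open-loop sharing strategy and a dynamic program for closed-loop strategies. Processing delay also underlies the economic theory of organizations in [10,11]. For a single LQG controller, the measurement schedule can be chosen offline [12]. Theorem 1 extends this conclusion to the teams (1)–(2), and Theorem 3 shows that it fails for some other decoupled teams.

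Our schedule is built from classical ingredients. It relabels the generalized de Bruijn graph [13], whose optimality for fast average consensus was studied in [14]. The use of partial sums when $N$ is not a power of $d+1$ comes from algorithms for global summation [15,16]. The new step is a lower bound on the control cost of every protocol, and a controller that meets it. To our knowledge, no exact joint optimum of network, messages, and dynamic output feedback was known under a fan-in constraint.

**Overview.** Section 2 defines the schedule and the admissible protocols. Section 3 states the results, and Section 4 examines fast and slow processing. The theorems are proved in the appendices.

## 2 Preliminaries

**Notation.** Agents are labeled by $[N]=\{0,\dots,N-1\}$, with arithmetic modulo $N$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $|v|_R^2=\operatorname{tr}(v^\top Rv)$. Fix $\tau>0$ and $1\le d\le N-1$. Let $t_k=k\tau$, and call $[t_{k-1},t_k]$ *round* $k$. Define

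$$
q=d+1,\qquad m=\lceil\log_qN\rceil,\qquad n_r=\min\{q^r,N\}.
$$

Set $n(\theta)=1$ for $-\tau\le\theta<0$, and $n(\theta)=n_r$ for $r\tau\le\theta<(r+1)\tau$. Write $N-1=\sum_{r=0}^{m-1}\delta_rq^r$ in base $q$.

**The de Bruijn schedule.** Let $g=\gcd(q,N)$ and define

$$
\sigma(p)=qp+\lfloor gp/N\rfloor \bmod N,\qquad p\in[N].
$$

This is a permutation (Appendix A). At time $t_k$, agent $i$ selects the agents

$$
j_a=\sigma^k\big(q\,\sigma^{-k-1}(i)+a\big),\qquad a=0,\dots,d. \tag{3}
$$

One of these is $i$ itself, so only $d$ messages need processing. Let $\mathcal A^r_{i,k}$ be the set of agents whose round-$k$ data can reach $i$ by time $t_{k+r}$ under (3).

**Riccati assumptions.** As in [1], a quadruple $(A,B,C,D)$ satisfies the Riccati assumptions when $C^\top D=0$, $D^\top D\succ0$, the pair $(A,B)$ is stabilizable, and $\left[\begin{smallmatrix}A-\lambda I&B\\C&D\end{smallmatrix}\right]$ has full column rank for all imaginary $\lambda$. The associated algebraic Riccati equation then has a stabilizing solution, which is positive semidefinite [17].

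**Assumption 1 (System assumptions).**

1. The Riccati assumptions hold for $(A,B_2,C_1,D_{12})$ and $(A^\top,C_2^\top,B_1^\top,D_{21}^\top)$, with stabilizing solutions $X$ and $Y$. Also, $D_{21}D_{21}^\top=I$.
2. The initial states have law $\mathcal N(0,Y)$ and are independent of each other and of the noises.

The matrices $B_c,D_c,C_0,D_0$ are unrestricted. We write

$$
\begin{gathered}
R=D_{12}^\top D_{12},\qquad F=-R^{-1}B_2^\top X,\qquad L=YC_2^\top,\\
A_F=A+B_2F,\qquad C_F=C_0+D_0F,\qquad c_Y=\operatorname{tr}\big((C_1^\top C_1+C_0^\top C_0)Y\big).
\end{gathered}
$$

**Problem statement.** Each agent can run the local filter

$$
d\hat x_i=(A\hat x_i+B_2u_i)\,dt+L\,de_i,\qquad de_i=dy_i-C_2\hat x_i\,dt, \tag{4}
$$

with $\hat x_i(0)=0$ and $e_i(0)=0$. The process $e_i$ does not depend on the inputs, and the pairs $(y_i,u_i)$ and $(e_i,u_i)$ determine each other causally. We therefore express the information constraints in terms of $e_i$. The *block* $e_{i,k}$ is the path of increments of $e_i$ over round $k$.

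Let $\zeta$ be a random seed, independent of the plant and known to all agents. The information $\mathcal F_i(t)$ of agent $i$ is generated by $\zeta$, the path $e_i[0,t]$, and the messages that have become available to $i$ up to and including time $t$. A *protocol* specifies the following for each agent.

- At each $t_k$, a message and a list of $d$ selected agents, both measurable functions of the agent's information. Messages may have any size. The selected messages become available at $t_{k+1}$, and nothing is observed of the others.
- An input $u_i$, square integrable on bounded intervals, such that $u_i(t)$ is $\mathcal F_i(t)$-measurable for almost every $t$.

The finite-horizon problem is to minimize $J_T$ over all protocols. The infinite-horizon problem is to minimize $J=\limsup_{T\to\infty}J_T/T$ over *stabilizing* protocols, meaning those with $\sup_t\mathbb E|x_i(t)|^2<\infty$ for all $i$.

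## 3 Main Result

The first theorem identifies an optimal network and the signals it should carry.

**Theorem 1.** *Consider (1)–(2) under Assumption 1. For every $T>0$, the infimum of $J_T$ over all protocols is attained by a protocol with the following properties.*

1. *The selections follow (3), so they depend only on $N$ and $d$.*
2. *Each message consists of at most $2m$ sums of blocks.*
3. *The input $u_i(t)$ is a linear function, the same for all agents, of $e_i[0,t]$ and the sums $\sum_{j\in\mathcal A^r_{i,k}}e_{j,k}$ with $1\le r\le m$ and $t_{k+r}\le t$.*

*Proof.* See Appendix B. ∎

Without common noise, the solution is explicit and the messages are finite-dimensional. Consider the Riccati equation

$$
\begin{aligned}
-\dot P&=A_F^\top P+PA_F+C_F^\top C_F-K^\top R_\theta K,\\
K&=-R_\theta^{-1}(B_2^\top P+D_0^\top C_F),\qquad R_\theta=\frac{R}{n(\theta)}+D_0^\top D_0.
\end{aligned}\tag{5}
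$$

Its independent variable $\theta$ is the age of a block. Let $P_\nu\succeq0$ be the stabilizing constant solution when $n(\theta)$ is replaced by a constant $\nu$. It exists because $A_F$ is Hurwitz and $R\succ0$.

Set $P(\theta)=P_N$ for $\theta\ge m\tau$, and integrate (5) backward to $\theta=-\tau$. This is the Riccati equation of a regular LQ problem with nonnegative cost, so $P(\theta)\succeq0$ exists throughout. Let $\Psi(\theta,\theta')$ be the transition matrix of $A_F+B_2K(\theta)$, and let $\Psi_r=\Psi((r+1)\tau,r\tau)$.

**Theorem 2.** *Suppose Assumption 1 holds and $B_c=0$, $D_c=0$. The minimum of $J$ over all stabilizing protocols is*

$$
J^\star=N\Big(c_Y+\operatorname{tr}(L^\top XL)+\frac1\tau\int_{-\tau}^0\operatorname{tr}\big(L^\top P(\theta)L\big)\,d\theta\Big). \tag{6}
$$

*It is attained as follows. Agent $i$ runs (4) and keeps vectors $\eta_{i,-1},\dots,\eta_{i,m}$ and $c_{i,0},\dots,c_{i,m}$, all initially zero. For $t_k\le t<t_{k+1}$, with $\theta_r=t-t_k+r\tau$,*

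$$
\begin{aligned}
d\eta_{i,r}&=\big(A_F+B_2K(\theta_r)\big)\eta_{i,r}\,dt+\mathbf 1_{\{r=-1\}}L\,de_i,\\
u_i&=F\hat x_i+\sum_{r=-1}^{m}\frac{K(\theta_r)}{n(\theta_r)}\,\eta_{i,r}.
\end{aligned}\tag{7}
$$

*At $t_k$ it broadcasts $(\eta_{i,r},c_{i,r})_{r=0}^{m-1}$ and selects $j_0,\dots,j_d$ by (3). At $t_{k+1}$ it sets*

$$
\begin{aligned}
\eta_{i,0}=c_{i,0}&=\eta_{i,-1}(t_{k+1}^-),\qquad \eta_{i,-1}=0,\\
\eta_{i,r+1}&=\Psi_r\sum_{a=0}^d\eta_{j_a,r}(t_k),&&0\le r\le m-2,\\
c_{i,r+1}&=\Psi_r\Big(\sum_{a<\delta_r}\eta_{j_a,r}(t_k)+c_{j_{\delta_r},r}(t_k)\Big),&&0\le r\le m-1,\\
\eta_{i,m}&=\eta_{i,m}(t_{k+1}^-)+c_{i,m}.
\end{aligned}\tag{8}
$$

*Proof.* See Appendix C. ∎

The controller is a local observer and regulator, plus one correction for each age class. A disturbance of age $\theta$ is known to $n(\theta)$ agents, who share the corrective effort equally. This is why the network enters (5) only through the weight $R/n(\theta)$. Although messages of any size are allowed, $2\lceil\log_{d+1}N\rceil$ vectors of the dimension of $x_i$ suffice.

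The next theorem describes what happens outside the class (1)–(2).

**Theorem 3.**

1. *Let $N=3$, $d=1$, and $T=3\tau$. Take scalar agents $dx_i=u_i\,dt+dw_i'$ and $dy_i=x_i\,dt+dw_i''$, with independent noises and independent $\mathcal N(0,1)$ initial states. Take the running cost*
$$
\sum_i\big((1-3\varepsilon)x_i^2+u_i^2\big)+\varepsilon\sum_{i<j}(x_i-x_j)^2=\sum_i(x_i^2+u_i^2)-\varepsilon\Big(\sum_ix_i\Big)^2 .
$$
*For all sufficiently small $\varepsilon>0$, some protocol costs strictly less than the infimum over protocols whose selections depend only on $\zeta$.*

2. *Let the agents be heterogeneous, each satisfying Assumption 1, with no common noise. Fix $T$ and any nonnegative quadratic running cost. Among preassigned schedules in which each message is also selected by at most $d$ other agents, (3) minimizes the optimal cost averaged over all assignments of agents to nodes. In particular, it is optimal in this class whenever the plant and cost are permutation invariant.*

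*Proof.* See Appendix D. ∎

## 4 Limiting cases

Let $J_{\rm cen}$ and $J_{\rm dec}$ be the values of (6) with $P(\theta)$ replaced by $P_N$ and $P_1$, respectively. The completion of squares in Appendix C, with $n\equiv N$ or $n\equiv1$, identifies them as the optimal costs with instantaneous sharing and with no communication.

**Corollary 1.** *In the setting of Theorem 2, fix $d$.*

1. *For fixed $N$, we have $J^\star\to J_{\rm cen}$ as $\tau\to0$ and $J^\star\to J_{\rm dec}$ as $\tau\to\infty$.*
2. *Suppose the states and inputs are scalar, $B_2=C_0=R=1$, and $D_0=0$. As $\tau\to0$, uniformly over $N\ge\tau^{-2}$,*
$$
\frac{J^\star-J_{\rm cen}}N=(2+o(1))\,|L|^2\,\frac{\tau\ln(1/\tau)}{\ln(d+1)} .
$$

*Proof.* Equation (5) is integrated from $P_N$ for a time at most $(m+1)\tau$, which gives the first limit. For the second, note that $n\ge1$ everywhere and $n=1$ on $[-\tau,\tau)$. Hence, for $\theta\le0$, the matrix $P(\theta)$ lies between $P_1$ and the value matrix of the problem with $n\equiv1$, horizon $\tau$, and no terminal cost. The latter converges to $P_1$ because $A_F$ is Hurwitz.

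For part 2, write $A_F=-a<0$ and let $\theta\in[-\tau,0]$. Then

$$
P(\theta)=\min_V\int_\theta^\infty\big(\eta^2+V^2/n\big),\qquad \dot\eta=-a\eta+V,\quad\eta(\theta)=1 .
$$

Take $r=\lceil2\log_q(1/\tau)\rceil$, so that $n(r\tau)\ge\tau^{-2}$. Use $V=0$ until time $r\tau$, and then steer $\eta$ linearly to zero in time $\tau$. This costs at most $r\tau+O(\tau)$.

Conversely, fix $0<\gamma<2$ and put $\theta'=\gamma\tau\log_q(1/\tau)$. For the optimal $V$, the Cauchy–Schwarz inequality gives

$$
\Big(\int_\theta^{\theta'}|V|\Big)^2\le P(\theta)\,(\theta'+\tau)\,\tau^{-\gamma}\to0 .
$$

Thus $\eta\ge1-o(1)$ on $[\theta,\theta']$, and $P(\theta)\ge(1-o(1))\theta'$. Let $\gamma\uparrow2$, and use $P_N\le N^{-1/2}\le\tau$. ∎

In this scalar regime, suppose that processing $d$ messages takes time $hf(d)$. As $h\to0$, the leading loss for each fixed fan-in is proportional to $f(d)/\ln(d+1)$.

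For comparison, split the same swarm into isolated all-to-all groups of size $M\ge2$, each running its optimal protocol with rounds of length $(M-1)\tau/d$. The lower bounds $P(\theta)\ge P_M$ and the finite-horizon bound used above show that $P(\theta)$ is at least a constant times $\max\{M^{-1/2},\min(M\tau,1)\}$. Every group size therefore loses at least order $\tau^{1/3}$ per agent when $L\ne0$, while the optimal protocol loses order $\tau\ln(1/\tau)$.

## 5 Conclusion

For identical decoupled agents with a nonnegative aggregate penalty and synchronous rounds, the joint design of network, messages, and controllers has an exact solution. The optimal network does not depend on the plant. With independent noises, the optimal controller is explicit and has logarithmic size. The exact optimum remains open for a given heterogeneous team, for formation costs with unrestricted broadcasting, and for asynchronous or quantized communication.

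## Appendix A: Properties of the schedule

To see that $\sigma$ is a permutation, write $p=aN/g+b$ with $0\le a<g$ and $0\le b<N/g$. Then $\sigma(p)=qb+a \bmod N$. Since $q/g$ and $N/g$ are coprime, $qb$ runs once through the multiples of $g$ modulo $N$. Hence $\sigma$ is bijective.

In (3), put $p=\sigma^{-k-1}(i)$. The index $a=\lfloor gp/N\rfloor<q$ gives $j_a=\sigma^{k+1}(p)=i$, as claimed.

**Lemma 1.** *Fix $k$.*

1. *The sets $\mathcal A^r_{i,k}$ increase with $r$, start from $\{i\}$, and have size $n_r$.*
2. *For each $r$, every agent belongs to $\mathcal A^r_{i,k}$ for exactly $n_r$ values of $i$.*
3. *Suppose each agent $j$ holds an element $v_j$ of a vector space at time $t_k$. Set $s_j^0=c_j^0=v_j$ and*
$$
s_i^{r+1}=\sum_{a=0}^ds^r_{j_a},\qquad c_i^{r+1}=\sum_{a<\delta_r}s^r_{j_a}+c^r_{j_{\delta_r}},
$$
*where the $j_a$ are selected by $i$ at $t_{k+r}$. Then $s_i^r=\sum_{j\in\mathcal A^r_{i,k}}v_j$ for $r<m$, and $c_i^m=\sum_{j\in[N]}v_j$.*

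*Proof.* Consider the list

$$
\mathcal L_i^r=\big(\sigma^k(q^rp+b)\big)_{b=0}^{q^r-1},\qquad p=\sigma^{-k-r}(i).
$$

We have $\mathcal L_i^0=(i)$. By (3), $\mathcal L_i^{r+1}$ is the concatenation of $\mathcal L^r_{j_0},\dots,\mathcal L^r_{j_d}$. Hence $\mathcal A^r_{i,k}$ is the set of entries of $\mathcal L_i^r$. The entries are images of consecutive residues, and one of the $j_a$ equals $i$. This proves part 1.

Part 2 is immediate if $q^r\ge N$. Otherwise, the integer intervals $q^rp+\{0,\dots,q^r-1\}$ for $p\in[N]$ tile $\{0,\dots,q^rN-1\}$. Together they cover each residue $q^r$ times, and no single interval covers a residue twice.

By induction, $s_i^r$ is the sum of the $v_j$ over $\mathcal L_i^r$, and $c_i^r$ is the sum over its first $1+\sum_{b<r}\delta_bq^b$ entries. For $r<m$ the list has no repetitions. For $r=m$ this prefix has length $N$ and contains every agent once. ∎

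## Appendix B: Proof of Theorem 1

We relabel each agent's data so that all agents face the same reference problem. Averaging then gives a convex lower bound, and the balance property in Lemma 1 makes this bound exact.

For use in Appendix C, we prove the theorem for the more general cost

$$
J_T^\kappa=J_T+\kappa\,\mathbb E\Big(\sum_i|\hat x_i(T)|^2+\Big|\sum_i\hat x_i(T)\Big|^2\Big),\qquad\kappa\ge0 .
$$

**Step 1. Removing the local estimation errors.** Write $x_i-\hat x_i=\tilde x_i+\xi$ and $e_i=\beta_i+\mu$, where

$$
\begin{aligned}
d\tilde x_i&=(A-LC_2)\tilde x_i\,dt+(B_1-LD_{21})\,dw_i,& d\beta_i&=C_2\tilde x_i\,dt+D_{21}\,dw_i,\\
d\xi&=(A-LC_2)\xi\,dt+(B_c-LD_c)\,dw_c,& d\mu&=C_2\xi\,dt+D_c\,dw_c .
\end{aligned}
$$

Here $\tilde x_i(0)=x_i(0)$, and the other initial values are zero. By the Kalman–Bucy theorem, $\beta_i$ is a standard Brownian motion, and $\tilde x_i(t)\sim\mathcal N(0,Y)$ is independent of $\beta_i[0,t]$. Consequently the $\tilde x_i(t)$ are independent of each other and of $(\zeta,w_c,(\beta_j[0,t])_j)$. The latter collection determines $\xi(t)$ and every $\hat x_i(t)$ and $u_i(t)$.

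Given an input $u$ and a path $b$, let $\hat x$ solve the state equation in (4) with driving path $b+\mu$. Define

$$
\begin{aligned}
Z(u,b)&=\big(C_1(\hat x+\xi)+D_{12}u,\ \sqrt\kappa\,\hat x(T)\big),\\
H(u,b)&=\big(C_0(\hat x+\xi)+D_0u,\ \sqrt\kappa\,\hat x(T)\big),
\end{aligned}
$$

with norm $\|(f,h)\|^2=\mathbb E\int_0^T|f|^2dt+\mathbb E|h|^2$. Both maps are affine in $u$ and are defined path by path. The independence above gives

$$
J_T^\kappa=NTc_Y+\sum_i\|Z(u_i,\beta_i)\|^2+\Big\|\sum_iH(u_i,\beta_i)\Big\|^2. \tag{9}
$$

**Step 2. Relabeling an arbitrary protocol.** Let $\bar k=\lceil T/\tau\rceil$. Take the outcome to be $\omega=(\zeta,w_c,(\beta_{j,k}))$, where $j\in[N]$, $1\le k\le\bar k$, and $\beta_{j,k}$ is the round-$k$ block of $\beta_j$. Define the *reference information*

$$
\mathcal R(t)=\text{the $\sigma$-field generated by }\zeta,\ e_0[0,t],\text{ and }\{e_{j,k}:t_k\le t,\ j<n(t-t_k)\}.
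$$

**Lemma 2.** *For every protocol and every agent $i$, there is a measure-preserving bijection $\Theta_i$ of the outcome space with these properties.*

1. *It fixes $\zeta$ and $w_c$, and permutes the blocks within each round. The permutations may depend on the outcome.*
2. *It satisfies $\beta_0\circ\Theta_i=\beta_i$.*
3. *The input $\bar u_i=u_i\circ\Theta_i^{-1}$ is adapted to $\mathcal R$ on $[0,T]$.*

*Proof.* The information of agent $j$ at time $t_k$ is computed by a recursive procedure $\mathrm{Eval}(j,k)$. For $k=0$ it returns $\zeta$. For $k\ge1$ it performs the following operations.

- Read the block $e_{j,k}$.
- Call $\mathrm{Eval}(j,k-1)$, and compute the selection made by $j$ at $t_{k-1}$.
- For each selected agent $j'$, call $\mathrm{Eval}(j',k-1)$ and compute its message.

There are $q$ recursive calls, so $\mathrm{Eval}(j,k)$ reads at most $n_{k-l}$ distinct blocks of round $l\le k$.

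Run $\mathrm{Eval}(i,1),\dots,\mathrm{Eval}(i,\bar k)$, and then read all remaining blocks in a fixed order. Within each round, relabel the blocks $0,\dots,N-1$ in the order in which they were first read. Let $\Theta_i(\omega)$ be the relabeled outcome. Since $\mu$ is common to all agents, relabeling the $e_{j,k}$ is the same as relabeling the $\beta_{j,k}$. The first block read in each round belongs to $i$, so properties 1 and 2 hold.

The procedure can be replayed from any relabeled array. Whenever it requests a round-$l$ block that it has not yet read, supply the next unused block of that round. The replay assigns an owner to every block and is a two-sided inverse of $\Theta_i$.

Partition the outcome space according to the permutations used. There are finitely many pieces, and they are measurable. On each piece, $\Theta_i$ agrees with a fixed permutation of independent, identically distributed blocks, which preserves probability. The images of the pieces also form a partition, since $\Theta_i$ is bijective. Hence $\Theta_i$ preserves probability.

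Finally, $\mathrm{Eval}(i,k)$ calls $\mathrm{Eval}(i,k-1)$. The first $k$ runs together therefore read at most $n_{k-l}$ distinct blocks of round $l$. Their replay uses only $\zeta$ and the relabeled blocks $e_{j,l}$ with $l\le k$ and $j<n_{k-l}$. For $t_k\le t<t_{k+1}$, agent $i$ knows only the result of these runs and its own path. This proves property 3. ∎

**Step 3. A lower bound for all protocols.** Let $S$ denote conditional expectation given $\zeta$, $w_c$, and the path $\sum_j\beta_j$. These variables are unchanged by $\Theta_i$, and $\Theta_i$ preserves probability. It follows that $S(f\circ\Theta_i)=Sf$ for every square-integrable $f$.

Abbreviate $Z(u)=Z(u,\beta_0)$ and $H(u)=H(u,\beta_0)$. Lemma 2 gives

$$
Z(u_i,\beta_i)=Z(\bar u_i)\circ\Theta_i,\qquad H(u_i,\beta_i)=H(\bar u_i)\circ\Theta_i .
$$

On the Hilbert space $\mathcal U$ of square-integrable inputs adapted to $\mathcal R$, define

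$$
\Phi(u)=N\|Z(u)\|^2+N^2\|SH(u)\|^2 .
$$

Starting from (9), use first that $S$ is a contraction and then convexity:

$$
J_T^\kappa-NTc_Y\ \ge\ \sum_i\|Z(\bar u_i)\|^2+\Big\|\sum_iSH(\bar u_i)\Big\|^2\ \ge\ \Phi\Big(\frac1N\sum_i\bar u_i\Big).
$$

The functional $\Phi$ is continuous. It is strongly convex because $C_1^\top D_{12}=0$ and $R\succ0$. It therefore has a unique minimizer $u^\star\in\mathcal U$, and every protocol satisfies

$$
J_T^\kappa\ge NTc_Y+\Phi(u^\star). \tag{10}
$$

**Step 4. The form of the minimizer.** Linearity follows as for static Gaussian teams [18]. Let $\Pi$ be the orthogonal projection onto the closed linear span of the coordinates of $w_c$ and the $\beta_j$.

Gaussian conditioning is linear and $\zeta$ is independent of these coordinates. Hence $S$ and $\mathbb E[\,\cdot\mid\mathcal R(t)]$ map this span into itself. Being self-adjoint, they commute with $\Pi$. In particular, $\Pi\mathcal U\subseteq\mathcal U$. Since $Z(\Pi u)=\Pi Z(u)$ and $H(\Pi u)=\Pi H(u)$, we also have $\Phi(\Pi u)\le\Phi(u)$.

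Uniqueness gives $u^\star=\Pi u^\star$. Because $u^\star(t)$ is also $\mathcal R(t)$-measurable, it lies in the closed linear span of the Gaussian variables that generate $\mathcal R(t)$.

Next, fix a round and $1\le r\le m$, and permute the blocks with labels $n_{r-1}\le j<n_r$. This preserves $\mathcal U$ and $\Phi$, so it leaves $u^\star$ unchanged. Averaging over all such permutations shows that $u^\star(t)$ is linear in $e_0[0,t]$ and the prefix sums

$$
\sum_{j<n_r}e_{j,k},\qquad 1\le r\le m,\quad t_{k+r}\le t .
$$

**Step 5. Attaining the bound.** Use the schedule (3). By Lemma 1(1), each agent $i$ has a deterministic relabeling $\Theta_i$ that gives the blocks of $\mathcal A^r_{i,k}$ the labels $0,\dots,n_r-1$, simultaneously for all $r$ and $k$. Set $u_i=u^\star\circ\Theta_i$.

This input has the form stated in Theorem 1. Lemma 1(3), started in every round with $v_j=e_{j,k}$, delivers the required sums on time. At most $m$ instances are in progress at once, and each contributes two sums to a message.

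By Step 4, the components of $H(u^\star)$ lie in the closed linear span of $w_c$ and the prefix sums $\sum_{j<n_r}\beta_{j,k}$, $0\le r\le m$. By Lemma 1(2),

$$
\sum_i\Big(\sum_{j<n_r}\beta_{j,k}\Big)\circ\Theta_i=\sum_i\sum_{j\in\mathcal A^r_{i,k}}\beta_{j,k}=n_r\sum_{j\in[N]}\beta_{j,k}.
$$

The map $f\mapsto\sum_if\circ\Theta_i$ is bounded and linear. Hence $\sum_iH(u^\star)\circ\Theta_i$ is a function of $w_c$ and $\sum_j\beta_j$, and so it equals its own conditional expectation $N\,SH(u^\star)$. Also, $\|Z(u_i,\beta_i)\|=\|Z(u^\star)\|$ for each $i$. Substituting in (9) gives equality in (10). Taking $\kappa=0$ proves the theorem. ∎

## Appendix C: Proof of Theorem 2

Here $\xi=0$ and $e_i=\beta_i$. For a time $s$, let $\bar s$ be the end of the round that contains it. Define

$$
\Lambda_T=N\Big(Tc_Y+T\operatorname{tr}(L^\top XL)+\int_0^T\operatorname{tr}\big(L^\top P(s-\bar s)L\big)\,ds\Big).
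$$

The integrand is periodic, so $\Lambda_T/T$ converges to the right side of (6).

**Step 1. Two completions of squares.** For an adapted input $u=F\hat x+v$, Itô's formula and the equation for $X$ give

$$
\mathbb E\int_0^T|C_1\hat x+D_{12}u|^2dt+\mathbb E|\hat x(T)|_X^2=T\operatorname{tr}(L^\top XL)+\mathbb E\int_0^T|v|_R^2\,dt. \tag{11}
$$

For deterministic matrices with $\dot M=A_FM+B_2V$ and $M(s)=L$, equation (5) gives

$$
\begin{aligned}
&\int_s^T\Big(\frac{|V|_R^2}{n(t-\bar s)}+|C_FM+D_0V|^2\Big)dt+|M(T)|^2_{P(T-\bar s)}\\
&\qquad=\operatorname{tr}\big(L^\top P(s-\bar s)L\big)+\int_s^T|V-K(t-\bar s)M|^2_{R_{t-\bar s}}\,dt .
\end{aligned}\tag{12}
$$

**Step 2. The lower bound.** Choose $\kappa$ such that $\kappa I\succeq X$ and $\kappa I\succeq P(\theta)$ for all $\theta$. Write the minimizer from Appendix B as $u^\star=F\hat x+v$. Since $v$ is linear and adapted to $\mathcal R$,

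$$
v(t)=\sum_j\int_0^tV_j(t,s)\,d\beta_j(s),\qquad V_j(t,s)=0\ \text{ for } j\ge n(t-\bar s).
$$

Let $V=\sum_jV_j$, and let $M(\cdot,s)$ be the corresponding state in (12). Since $S\beta_j=\frac1N\sum_l\beta_l$,

$$
N\,Sv(t)=\sum_l\int_0^tV(t,s)\,d\beta_l(s),\qquad N\,S\hat x(t)=\sum_l\int_0^tM(t,s)\,d\beta_l(s).
$$

The support constraint implies $\sum_j|V_j|_R^2\ge|V|_R^2/n(t-\bar s)$. By (11) and the Itô isometry,

$$
\frac{\Phi(u^\star)}N\ge T\operatorname{tr}(L^\top XL)+\int_0^T\!\Big[\int_s^T\!\Big(\frac{|V|_R^2}{n(t-\bar s)}+|C_FM+D_0V|^2\Big)dt+\kappa|M(T,s)|^2\Big]ds .
$$

Now (10) and (12) give $J_T^\kappa\ge\Lambda_T$ for every protocol. For a stabilizing protocol, $J_T^\kappa-J_T$ is bounded in $T$. Hence $J$ is at least the right side of (6).

**Step 3. The protocol attains the bound.** For $k\ge1$ and $t\ge t_{k-1}$, define

$$
\alpha_{j,k}(t)=\int_{t_{k-1}}^{\min(t,t_k)}\Psi(t-t_k,s-t_k)L\,d\beta_j(s),
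$$

and set $\alpha_{j,k}(t)=0$ otherwise. Apply Lemma 1(3) to the vectors $\alpha_{j,k}(t_k)$, noting that the factors $\Psi_r$ carry them forward in time. Then (7)–(8) give, for $t_k\le t<t_{k+1}$,

$$
\eta_{i,-1}=\alpha_{i,k+1},\qquad
\eta_{i,r}=\sum_{j\in\mathcal A^r_{i,k-r}}\alpha_{j,k-r}\quad(0\le r<m),\qquad
\eta_{i,m}=\sum_{l\le k-m}\sum_j\alpha_{j,l}.
$$

Let $v_i=u_i-F\hat x_i$. By Lemma 1(2), each $\alpha_{j,l}$ appears in exactly $n(t-t_l)$ of the $v_i$, with gain $K(t-t_l)/n(t-t_l)$. The $\alpha_{j,l}$ are independent and centered, so

$$
\sum_iv_i=\sum_{j,l}K(t-t_l)\alpha_{j,l},\qquad
\sum_i\mathbb E|v_i|_R^2=\sum_{j,l}\frac{\mathbb E|K(t-t_l)\alpha_{j,l}|_R^2}{n(t-t_l)} .
$$

The processes $\sum_i\hat x_i$ and $\sum_{j,l}\alpha_{j,l}$ then solve the same linear equation from zero, so they are equal. The aggregate term in (9), with $\kappa=0$, therefore has integrand

$$
\sum_{j,l}\mathbb E\big|\big(C_F+D_0K(t-t_l)\big)\alpha_{j,l}\big|^2 .
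$$

Apply (11) to each agent, and then use the Itô isometry and (12) with $V=KM$. The terminal terms are nonnegative, so $J_T\le\Lambda_T$.

Finally, $A_F+B_2K(\theta)$ is constant and Hurwitz for $\theta\ge m\tau$, so each $v_i$ is bounded in mean square. Since $A_F$ is Hurwitz, the protocol is stabilizing. ∎

## Appendix D: Proof of Theorem 3

**Part 1.** Here $Y=L=1$ and $d\hat x_i=u_i\,dt+d\beta_i$. Write $u_i=-\tanh(T-t)\hat x_i+v_i$ and define

$$
\psi(t,s)=e^{-\int_s^t\tanh(T-t')dt'},\qquad (Gv)(t)=\int_0^t\psi(t,s)v(s)\,ds,\qquad \chi_i(t)=\int_0^t\psi(t,s)\,d\beta_i(s).
$$

Then $\hat x_i=\chi_i+Gv_i$. Completing the square in the local costs gives

$$
J_T=\text{const}+\sum_i\|v_i\|^2-\varepsilon\Big\|\sum_i\chi_i+G\sum_iv_i\Big\|^2, \tag{13}
$$

where the constant does not depend on the protocol.

Messages sent at $t_0$ contain no data, and those sent at $t_2$ arrive at time $T$. Only the selection $\pi(i)$ made at $t_1$ matters, and it is a function of $\zeta$ and $\beta_{i,1}$. More information cannot increase the optimal cost, so we may assume that $\pi(i)\ne i$ and that every agent broadcasts its whole first block.

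Fix such a selection rule. Let $E_i$ be the orthogonal projection onto processes adapted to $\mathcal F_i$, and put $b=G^*\sum_j\chi_j$. Define $\mathbf b=(E_ib)_i$ and the operator matrix $\mathbf M=(E_iG^*GE_j)_{i,j}$, whose norm is at most $3T^2$. For small $\varepsilon$, the minimum of (13) is a constant minus $\varepsilon^2\langle\mathbf b,(I-\varepsilon\mathbf M)^{-1}\mathbf b\rangle$. It therefore equals

$$
\text{const}-\varepsilon^2\sum_i\|E_ib\|^2-\varepsilon^3\Big\|G\sum_iE_ib\Big\|^2+O(\varepsilon^4), \tag{14}
$$

uniformly over selection rules.

Let $\omega_j$ be $\chi_j(\tau)$ scaled to unit variance. For $t\ge2\tau$, the conditional mean of $(G^*\chi_j)(t)$ given $\beta_{j,1}$ is $\gamma(t)\omega_j$, where $\gamma$ is deterministic and positive on $[2\tau,T)$. Set $\gamma=0$ before $2\tau$. Then

$$
E_ib=a_i+\gamma\,\omega_{\pi(i)},\qquad a_i(t)=\mathbb E\big[(G^*\chi_i)(t)\mid\beta_i[0,t]\big].
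$$

Conditional on $(\zeta,\beta_i)$, the index $\pi(i)$ is fixed and the other two Brownian motions are independent and identically distributed. It follows that neither $\|E_ib\|^2$ nor the inner product of $G\sum_ja_j$ with $(G\gamma)\omega_{\pi(i)}$ depends on the rule. With $W=\sum_i\omega_{\pi(i)}$, expression (14) becomes

$$
\text{const}-\varepsilon^3\|G\gamma\|^2\,\mathbb EW^2+O(\varepsilon^4),\qquad\|G\gamma\|>0 .
$$

If the selections depend only on $\zeta$, then $W=\sum_jk_j\omega_j$, where the integers $0\le k_j\le2$ sum to $3$ and are independent of the $\omega_j$. Hence $\mathbb EW^2\le5$.

Now consider the data-dependent rule

$$
\pi(0)=1,\qquad
\pi(1)=\begin{cases}2,&\omega_1>1,\\0,&\text{otherwise,}\end{cases}\qquad
\pi(2)=\begin{cases}0,&\omega_2<-1,\\1,&\text{otherwise.}\end{cases}
$$

Let $p=\mathbb P(\omega_1>1)$ and $\phi=\mathbb E[\omega_1\mathbf 1_{\{\omega_1>1\}}]$, so that $\phi>p$. Each $\omega_{\pi(i)}$ has unit variance, and

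$$
\mathbb E\,\omega_{\pi(0)}\omega_{\pi(1)}=0,\qquad
\mathbb E\,\omega_{\pi(0)}\omega_{\pi(2)}=1-p,\qquad
\mathbb E\,\omega_{\pi(1)}\omega_{\pi(2)}=\phi^2+p(1-p).
$$

Thus $\mathbb EW^2=5+2(\phi^2-p^2)>5$. The resulting gain has order $\varepsilon^3$ and dominates the uniform remainder for small $\varepsilon>0$.

**Part 2.** For a preassigned schedule it is optimal to forward everything. Step 1 of Appendix B applies agent by agent, and the projection $\Pi$ shows that linear inputs suffice. Let $\mathcal D^r_{j,k}$ be the set of agents that know $\beta_{j,k}$ at time $t_{k+r}$.

The responses to distinct blocks are orthogonal and can be chosen separately. As in [1,3], the optimal cost therefore splits as

$$
\text{const}+\sum_{j,k}\varphi_{j,k}\big(\mathcal D^0_{j,k},\mathcal D^1_{j,k},\dots\big).
$$

Here $\varphi_{j,k}$ is the infimal cost of the response to $\beta_{j,k}$ when only informed agents may react. It cannot increase when any of the sets is enlarged.

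Each message has at most $d$ recipients, so $|\mathcal D^r_{j,k}|\le n_r$. Assign agents to nodes uniformly at random, and condition on the node given to agent $j$. The sets $\mathcal D^r_{j,k}$ then have fixed sizes. They are distributed as the initial segments of those sizes in a uniformly random ordering of the agents that begins with $j$.

By Lemma 1(2), schedule (3) belongs to the class considered and attains the largest size $n_r$ for all $j$, $k$, and $r$ at once. It therefore minimizes the expectation of every term in the sum. If the plant and cost are permutation invariant, the optimal cost does not depend on the assignment, which gives the last claim. ∎
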